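# Cold Comfort: Inverse Entropic Optimal Transport With Known Marginals Needs Only Logarithmically Many Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse entropic optimal transport learns a matching cost from matched pairs. Its general finite-sample guarantees deteriorate exponentially in the inverse regularization $1/\varepsilon$. We determine the true dependence for bilinear costs and known continuous marginals. We prove that the population loss is strongly convex, with a modulus controlled only by the entropy of the normalized marginals along lines. Neither $\varepsilon$ nor the dimension $d$ appears, and no smoothness, log-concavity or connectedness is required. As a result, maximum likelihood on a net recovers the cost matrix to Frobenius error $\delta$ from $O(d^2\delta^{-2}\log(d/\varepsilon\delta))$ pairs. We also prove that $\Omega(d^2\delta^{-2}+\delta^{-1}\log(1/\varepsilon))$ pairs are necessary, so the worst-case dependence on $\varepsilon$ is exactly logarithmic.

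## 1 INTRODUCTION

Many learning problems begin with matched pairs and ask for the rule that matched them. Examples include estimating affinities in matching markets (Dupuy and Galichon, 2014), predicting new matches (Li et al., 2019), explaining migration flows (Carlier et al., 2023a), and contrastive learning (Shi et al., 2023).

These applications share one model. The pairs are drawn from an entropic optimal transport plan, and the unknown is the cost. The regularization $\varepsilon$ acts as a temperature, with small $\varepsilon$ giving a nearly deterministic matching. Matched pairs are often scarce while each population is easy to observe separately, so it is natural to treat the marginals as known. *Two questions about the low-temperature regime have remained open.*

**Problem One:** How ill-conditioned is the inverse problem? The general curvature bounds for its loss are exponentially small in $1/\varepsilon$ (Andrade et al., 2024). At $\varepsilon=0$, the cost is identifiable at best up to scale, and recovery guarantees need conditions on the transport map (Peyré et al., 2026).

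**Problem Two:** How many pairs are needed? Sample bounds built on these curvature estimates inherit the exponential factor. It was unclear whether the correct dependence for continuous marginals is exponential, polynomial, or absent.

**We answer both questions for bilinear costs, with known marginals in the second.** Appendix A works through Normal marginals, where everything is explicit.

### 1.1 REVIEW OF ENTROPIC OPTIMAL TRANSPORT

Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with finite second moments, and let $\Pi(\mu,\nu)$ be their set of couplings. For $\varepsilon\in(0,1]$ and a $d\times d$ matrix $A$, define

$$\Phi(A)=\max_{\pi\in\Pi(\mu,\nu)}\Big\{\tfrac1\varepsilon\,\mathbb E_\pi[X^TAY]-\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)\Big\}.\tag{1}$$

The maximizer $\pi_A$ is the entropic plan for the cost $-x^TAy$. Mahalanobis costs are the case of symmetric positive definite $A$. Write $M(A)=\mathbb E_{\pi_A}[XY^T]$ and $\mathcal B=\{A:\|A\|_{\rm op}\le1\}$.

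In the inverse problem we know $\mu,\nu,\varepsilon$, observe $n$ independent pairs from $\pi_A$, and estimate $A\in\mathcal B$. The standard population loss is $A'\mapsto\Phi(A')-\langle A',M(A)\rangle/\varepsilon$, so its curvature is that of $\Phi$.

### 1.2 OUR CONTRIBUTIONS AND PAPER ORGANIZATION

Our results depend on the marginals through one number $\kappa$, defined in Section 2.3. It is finite whenever the marginals have finite differential entropy.

**Theorem 1.** (Informal Theorems 4 and 6) *The function $\Phi$ is $(40\kappa)^{-2}$-strongly convex on $\mathcal B$ for every $\varepsilon$ and $d$. With the other parameters fixed, the worst-case number of pairs needed to learn $A$ is $\Theta(\log(1/\varepsilon))$.*

**Contribution One:** We prove the curvature bound. It is a statement about the population loss, so it applies whether or not the learner knows the marginals.

The closest results are the following. Dupuy and Galichon (2014) give asymptotic theory at fixed temperature. Andrade et al. (2024) give finite-sample bounds with constants exponential in $1/\varepsilon$, and study the Normal case explicitly. Their estimator uses empirical marginals and allows discrete ones, so their statistical setting is broader than ours. Peyré et al. (2026) recover a bilinear cost up to scale under conditions on the Monge map. Chizat et al. (2024) obtain polynomial dependence on $\varepsilon$ for the forward problem, where the curvature is taken in the potentials. Our bound covers every direction of $A$, including its scale, and assumes nothing about a transport map.

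**Contribution Two:** We turn curvature into a lower bound on the Hellinger separation of plans. This gives an estimator with squared error $O(\kappa^2d^2\log(nd/\varepsilon)/n)$, after truncating the loss at one. The factor $d^2$ improves for sparse or low-rank costs.

**Contribution Three:** We show that $\log(1/\varepsilon)$ cannot be removed, even in the plane. Thus curvature is uniform in $\varepsilon$, but sample complexity is not.

Section 2 gives background, Section 3 states the results, and Section 4 discusses them. Section 5 explains the lower bound, and Section 6 concludes. The appendices contain the proofs. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

## 2 BACKGROUND AND PROBLEM SETUP

**Theorem 2.** (Csiszár, 1975; Rüschendorf and Thomsen, 1993; see Nutz, 2022, Theorem 4.2) *The maximizer in (1) is unique, and*

$$p_A(x,y):=\frac{d\pi_A}{d(\mu\otimes\nu)}=\exp\{x^TAy/\varepsilon-f(x)-g(y)\}$$

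*for some $f\in L^1(\mu)$ and $g\in L^1(\nu)$. Conversely, a coupling with a density of this form, for measurable real $f,g$, equals $\pi_A$.*

The references assume a nonnegative integrable cost. Adding a multiple of $|x|^2+|y|^2$ arranges this without changing the plan.

We record four consequences. Let $\pi\in\Pi(\mu,\nu)$. Let $Q$ be any probability measure with a density of the above form, with the same $A$ and integrable potentials. Since $\log(d\pi_A/dQ)$ has the same mean under every coupling,

$$\mathrm{KL}(\pi\|Q)=\mathrm{KL}(\pi\|\pi_A)+\mathrm{KL}(\pi_A\|Q)\ge \mathrm{KL}(\pi\|\pi_A).\tag{2}$$

Since $\Phi(A)=\int f\,d\mu+\int g\,d\nu$,

$$\mathrm{KL}(\pi\|\pi_A)=\Phi(A)-\mathbb E_\pi[X^TAY]/\varepsilon+\mathrm{KL}(\pi\|\mu\otimes\nu),\tag{3}$$

$$\mathrm{KL}(\pi_A\|\pi_{A'})=\Phi(A')-\Phi(A)-\langle A'-A,M(A)\rangle/\varepsilon.\tag{4}$$

Adding (4) to its version with $A$ and $A'$ exchanged gives

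$$\mathrm{KL}(\pi_A\|\pi_{A'})\le\langle A-A',M(A)-M(A')\rangle/\varepsilon.\tag{5}$$

### 2.1 REVIEW OF MAXIMUM LIKELIHOOD ON A NET

Let $\rho(A,A')=\int\sqrt{d\pi_A\,d\pi_{A'}}$ be the Hellinger affinity, and set $D(A,A')=-2\log\rho(A,A')$.

**Theorem 3.** (Barron and Cover, 1991; Li, 1999) *If $\hat A$ maximizes the likelihood of $n$ pairs from $\pi_A$ over a finite set $\mathcal N$, then*

$$\mathbb E\,D(A,\hat A)\le\min_{A'\in\mathcal N}\mathrm{KL}(\pi_A\|\pi_{A'})+\frac{2\log|\mathcal N|}{n}.$$

The short proof is included in Appendix B.4.

### 2.2 REVIEW OF CONTROL VARIATES

When the marginals are known, every integrable $f(X)+g(Y)$ has a known mean and can serve as a control variate. For finite supports, the second derivative of $\Phi$ in direction $B$ is the variance left after the best such correction:

$$\Phi''(A)[B,B]=\varepsilon^{-2}\min_{f,g}\mathrm{Var}_{\pi_A}\big(X^TBY-f(X)-g(Y)\big).\tag{6}$$

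This is an instance of the Schur complement identity relating maximum likelihood and control variates in exponential families (Kang et al., 2026). The same projection appears in Bickel et al. (1991) and Dupuy and Galichon (2014). Lemma 3 proves the one-sided dual form that we need for general marginals.

### 2.3 ASSUMPTIONS

For a unit vector $u$, let $X_u=u^TX$ and let $X_\perp$ be the projection of $X$ onto $u^\perp$. Write $h$ for differential entropy.

**Assumption One:** $\mathbb E_\mu[XX^T]\preceq I$ and $\mathbb E_\nu[YY^T]\preceq I$. This fixes the scale.

**Assumption Two:** Both marginals have densities, and for every unit $u$,

$$h(X_u\mid X_\perp)\ge\tfrac12\log(2\pi e/\kappa),\qquad h(Y_u\mid Y_\perp)\ge\tfrac12\log(2\pi e/\kappa).$$

Necessarily $\kappa\ge1$. Under Assumption One, each of the following suffices for $\mu$.

- If $h(\mu)>-\infty$, we may take $\kappa=(2\pi e)^de^{-2h(\mu)}$, because $h(X_\perp)\le\frac{d-1}2\log(2\pi e)$.
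- If $\mu$ is any distribution convolved with $\mathcal N(0,\sigma^2I)$, we may take $\kappa=\sigma^{-2}$, because conditioning reduces entropy.
- If the Fisher information matrix of the density is at most $\kappa I$, the condition follows from Stam's (1959) inequality on each line and Jensen's inequality.

The first value can grow quickly with $d$. The other two do not involve $d$, and they allow many well-separated clusters.

## 3 CURVATURE AND SAMPLE COMPLEXITY

Both assumptions are in force throughout this section.

**Theorem 4.** *The function $\Phi$ is $(40\kappa)^{-2}$-strongly convex on $\mathcal B$ in the Frobenius norm. In particular, for $A,A'\in\mathcal B$,*

$$\mathrm{KL}(\pi_A\|\pi_{A'})\ge\frac{\|A-A'\|_F^2}{2(40\kappa)^2}.$$

The difficulty is that the best control variates in (6) are implicit and may be very irregular. We avoid computing them by conditioning on

$$Z=X+AY+\sqrt\varepsilon\,\xi,\qquad \xi\sim\mathcal N(0,I)\text{ independent of }(X,Y).\tag{7}$$

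Given $Z$, the vectors $X$ and $Y$ are independent, so no control variate can remove the product of their fluctuations. A second, one-dimensional use of the same construction shows that these fluctuations have size about $\sqrt{\varepsilon/\kappa}$ or more in each direction. Their product cancels the factor $1/\varepsilon$ in (1). The proof is in Appendices B.1 and B.2.

The construction (7) is the Hubbard–Stratonovich transform (Hubbard, 1959). For $A=I$ it is twice the midpoint of the Schrödinger bridge (Léonard, 2014). Sum coordinates also appear in the entropy estimates of Carlier et al. (2023b).

Theorem 3 controls $D$, which can be much smaller than KL. We therefore apply Theorem 4 again, to the marginals of the geometric mean of two plans.

**Corollary 1.** *For $A,A'\in\mathcal B$, we have $D(A,A')\ge(100\kappa)^{-2}\min\{1,\|A-A'\|_F^2\}$.*

> **Algorithm 1: Maximum likelihood with known marginals**
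>
> **Require:** $\mu,\nu,\varepsilon$, a class $\mathcal A\subseteq\mathcal B$, and pairs $(X_i,Y_i)_{i=1}^n$.
>
> 1. Choose a smallest $(\varepsilon/n)$-net $\mathcal N\subseteq\mathcal B$ of $\mathcal A$ in nuclear norm.
> 2. For each $A'\in\mathcal N$, solve (1) to obtain $p_{A'}$.
> 3. Return $\hat A\in\arg\max_{A'\in\mathcal N}\sum_i\log p_{A'}(X_i,Y_i)$.

**Theorem 5.** *For every $A\in\mathcal A$, Algorithm 1 satisfies*

$$\mathbb E\min\{1,\|\hat A-A\|_F^2\}\le\frac{2(100\kappa)^2(1+\log|\mathcal N|)}{n}.$$

*For $\mathcal A=\mathcal B$, we have $\log|\mathcal N|\le d^2\log(3nd/\varepsilon)$.*

Standard volume bounds replace $d^2$ by $O(s)$ for matrices with $s$ nonzero entries, and by $O(rd)$ for matrices of rank $r$.

Let $n^*(d,\kappa,\varepsilon,\delta)$ be the least $n$ with the following property. For every pair of marginals satisfying the assumptions, some estimator achieves $\|\hat A-A\|_F\le\delta$ with probability at least $2/3$ under every $A\in\mathcal B$.

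**Theorem 6.** *There is an absolute constant $\kappa_0$ such that, for $d\ge2$, $\kappa\ge\kappa_0$, $0<\varepsilon\le1$ and $0<\delta\le1/32$,*

$$c\left(\frac{d^2}{\delta^2}+\frac{\log(1/\varepsilon)}{\delta}\right)\le n^*(d,\kappa,\varepsilon,\delta)\le C\,\frac{\kappa^2d^2}{\delta^2}\log\frac{\kappa d}{\varepsilon\delta}.$$

*The upper bound and the lower bound $cd^2/\delta^2$ hold for all $d\ge1$ and $\kappa\ge1$.*

## 4 DISCUSSION

**Observation 1:** Some continuity of the marginals is necessary. If $d=1$ and both are uniform on $\{\pm1\}$, then $\pi_A(X\ne Y)=1/(1+e^{2A/\varepsilon})$. Distinguishing $A=1/2$ from $A=1$ takes $\Omega(e^{1/\varepsilon})$ pairs. Exponential constants are therefore unavoidable in a theorem that also covers discrete marginals.

**Observation 2:** Theorem 4 gives a polynomial guarantee for the usual convex estimator, run with the true marginals. Let $\hat M=\frac1n\sum_iX_iY_i^T$, and let $\tilde A$ minimize $\Phi(A')-\langle A',\hat M\rangle/\varepsilon$ over $\mathcal B$. Adding the strong convexity inequalities at the empirical and population minimizers yields

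$$\|\tilde A-A\|_F\le\frac{(40\kappa)^2}{\varepsilon}\|\hat M-M(A)\|_F.$$

If $\mathbb E|X|^2|Y|^2=O(d^2)$, then $O(\kappa^4d^2/(\varepsilon\delta)^2)$ pairs suffice. Appendix A shows that the factor $\varepsilon^{-2}$ is present in this estimator's asymptotic variance. It uses the raw cross moment, whereas the likelihood also subtracts the marginal control variates.

**Observation 3:** The scale of $A$ is unidentifiable at $\varepsilon=0$, yet it can be learned at every $\varepsilon>0$ for a logarithmic price. The plan concentrates as $\varepsilon$ decreases, but the shape of its fluctuations still carries a constant amount of information per pair.

## 5 WHY THE LOGARITHM IS NECESSARY

To measure fluctuations, a learner must know where they are centered. Our lower bound hides the centers.

Both marginals put almost all their mass on thin horizontal rows. A distant column of very small mass, which we call a tape, feeds each row from the left. A second tape drains it on the right. The mass passing through a row shifts the plan in that row.

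A tiny antisymmetric part of $A$ determines which tape entry serves which row. It can select among $\varepsilon^{-c}$ shift patterns while having almost no other visible effect. Until the learner identifies the pattern, random shifts look like extra noise, and hence like a smaller value of $A_{11}$. Each pair reveals only a bounded amount about the pattern, so order $\log(1/\varepsilon)$ pairs are needed. Appendix C gives the proof.

## 6 CONCLUSION AND FUTURE WORK

For bilinear costs and continuous marginals, the curvature of inverse entropic transport does not deteriorate with the temperature. With known marginals, the worst-case sample complexity grows logarithmically in $1/\varepsilon$.

**Limitations:** The marginals must be known exactly. Algorithm 1 searches an exponentially large net, so its guarantee is statistical. Theorem 6 is sharp in $\varepsilon$ when the other parameters are fixed, but its two sides can differ by a logarithmic factor jointly in $(d,\varepsilon,\delta)$. We have not determined the optimal dependence of $n^*$ on $\kappa$. The hard marginals in Appendix C depend on $\varepsilon$.

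**Future Work (Computation):** Can the logarithmic sample bound be achieved with polynomially many forward solves?

**Future Work (Unpaired Data):** How many unpaired observations can replace exact knowledge of the marginals?

# Supplementary Materials

## A THE MODEL WITH NORMAL MARGINALS

Let $\mu=\nu=\mathcal N(0,I)$, so that $\kappa=1$. For symmetric positive definite $A$, the plan is Normal with $M(A)=\chi(A)$, where

$$\chi(a)=\sqrt{1+\frac{\varepsilon^2}{4a^2}}-\frac{\varepsilon}{2a},\qquad 0<\chi'(a)\le\frac{\varepsilon}{2a^2}$$

(see Bojilov and Galichon, 2016). Indeed, $\chi/(1-\chi^2)=a/\varepsilon$, so this Normal density has the form in Theorem 2.

For $d=1$, we have $\Phi''(1)=\chi'(1)/\varepsilon\le1/2$. Thus the modulus in Theorem 4 has the right order in $\varepsilon$. With marginals $\mathcal N(0,1/\kappa)$ and $\varepsilon=1$, rescaling gives $\Phi''(0)=\kappa^{-2}$, so its order in $\kappa$ cannot be improved uniformly either.

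For $0<a<1$, the delta method shows that the convex estimator in Observation 2 has asymptotic variance

$$\frac{1+\chi(a)^2}{n\chi'(a)^2}\ge\frac{4a^4}{n\varepsilon^2}.$$

**Proof that $n^*\ge cd^2/\delta^2$.** Consider the Frobenius ball of radius $8\delta\le1/4$ around $I/2$ in the symmetric matrices, a space of dimension $p=d(d+1)/2$. By a volume argument, it contains at least $4^p$ points at mutual distance greater than $2\delta$.

All eigenvalues lie in $[1/4,3/4]$, where $\chi$ is $8\varepsilon$-Lipschitz. For eigenpairs $(a_i,e_i)$ of $A$ and $(a_j',e_j')$ of $A'$,

$$\|\chi(A)-\chi(A')\|_F^2=\sum_{i,j}(\chi(a_i)-\chi(a_j'))^2(e_i^Te_j')^2\le(8\varepsilon)^2\|A-A'\|_F^2.$$

By (5), all pairwise KL divergences are at most $8(16\delta)^2$. An estimator with error at most $\delta$ identifies the true point. Fano's inequality therefore requires

$$2048\,n\delta^2\ge\tfrac23p\log4-\log2\ge\tfrac p3\log2.\qquad\blacksquare$$

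## B PROOFS OF THE UPPER BOUNDS

### B.1 PRELIMINARY LEMMAS

Fix $A\in\mathcal B$, draw $(X,Y)\sim\pi_A$, and define $Z$ by (7). Multiplying $p_A$ by the Normal density of $Z$ given $(X,Y)$ cancels the term $x^TAy/\varepsilon$. The joint Lebesgue density therefore has the form

$$F_1(x)F_2(y)F_3(z)\exp\{x^Tz/\varepsilon+(Ay)^Tz/\varepsilon\}.\tag{8}$$

Hence $X$ and $Y$ are independent given $Z$. Put $\Sigma_X=\mathrm{Cov}(X\mid Z)$ and $\Sigma_Y=\mathrm{Cov}(Y\mid Z)$. These matrices are almost surely finite, and they are positive definite because the conditional laws have densities.

**Lemma 1.** *For every unit $u$, we have $\mathbb E\log(u^T\Sigma_X^{-1}u)\le\log(11\kappa/\varepsilon)$. The same holds for $\Sigma_Y$.*

*Proof.* Let $\zeta=X_u+u^TZ+\sqrt\varepsilon\,\xi'$, with $\xi'$ a fresh standard Normal variable. By (8), the only factor in the density of $(X,Z)$ that involves both $x_u$ and $z$ is $\exp\{x_u\,u^Tz/\varepsilon\}$. The conditional density of $\zeta$ cancels this factor. Thus $X_u$ and $Z$ are independent given $(X_\perp,\zeta)$, and

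$$
\begin{aligned}
h(X_u\mid X_\perp,Z)&\ge h(X_u\mid X_\perp,Z,\zeta)\\
&=h(X_u\mid X_\perp)-I(X_u;\zeta\mid X_\perp)\\
&\ge h(X_u\mid X_\perp)-I(X,Z;\zeta).
\end{aligned}
$$

The variable $\zeta$ is $2u^TX+u^TAY$ plus independent noise of variance $2\varepsilon$. So $\mathbb E\zeta^2\le9+2\varepsilon\le11$, and the Normal maximum entropy bound gives $I(X,Z;\zeta)\le\frac12\log(11/\varepsilon)$. It follows that

$$h(X_u\mid X_\perp,Z)\ge\tfrac12\log\frac{2\pi e\,\varepsilon}{11\kappa}.$$

Given $Z$, the best affine prediction of $X_u$ from $X_\perp$ has residual variance $1/(u^T\Sigma_X^{-1}u)$. A second use of maximum entropy gives

$$h(X_u\mid X_\perp,Z)\le\tfrac12\,\mathbb E\log\frac{2\pi e}{u^T\Sigma_X^{-1}u}.$$

This expectation is well defined, since the residual variance has mean at most one. Comparing the two bounds proves the claim.

For $Y$, use $\zeta=Y_u+(Au)^TZ+\sqrt\varepsilon\,\xi'$. The same cancellation occurs, and again $\mathbb E\zeta^2\le11$. ∎

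**Lemma 2.** *If $\|B\|_F=1$, then $\mathbb E\,\mathrm{tr}(B^T\Sigma_XB\Sigma_Y)\ge(\varepsilon/40\kappa)^2$.*

*Proof.* Let $\gamma\sim\mathcal N(0,I)$ be independent of $Z$. For a nonzero positive semidefinite matrix $P$, diagonalization and concavity of the logarithm give

$$\mathbb E\log(\gamma^TP\gamma)\ge\log\mathrm{tr}P+\mathbb E\log\gamma_1^2\ge\log\mathrm{tr}P-\log3.57.$$

Apply Lemma 1 with $u=B\gamma/|B\gamma|$ and average over $\gamma$. Since $\mathbb E\log|B\gamma|^2\le0$ and $11\cdot3.57<40$,

$$\mathbb E\log\mathrm{tr}(B^T\Sigma_X^{-1}B)\le\log(40\kappa/\varepsilon).$$

The same bound holds for $\mathrm{tr}(B\Sigma_Y^{-1}B^T)$.

Let $(p_i,e_i)$ and $(q_j,e_j')$ be the eigenpairs of $\Sigma_X$ and $\Sigma_Y$. The weights $w_{ij}=(e_i^TBe_j')^2$ sum to one. The inequalities between arithmetic, geometric and harmonic means yield

$$\mathrm{tr}(B^T\Sigma_XB\Sigma_Y)=\sum_{i,j}w_{ij}p_iq_j\ge\Big(\sum_{i,j}\frac{w_{ij}}{p_i}\Big)^{-1}\Big(\sum_{i,j}\frac{w_{ij}}{q_j}\Big)^{-1}.$$

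The last two sums are the traces just bounded. Take logarithms and expectations, and apply Jensen's inequality. ∎

**Lemma 3.** *For every $B$,*

$$\liminf_{t\to0}\frac{\Phi(A+tB)+\Phi(A-tB)-2\Phi(A)}{t^2}\ge\varepsilon^{-2}\,\mathbb E\,\mathrm{tr}(B^T\Sigma_XB\Sigma_Y).$$

*Proof.* Let $T(X,Y)$ be bounded, with $\mathbb E[T\mid X]=\mathbb E[T\mid Y]=0$. For small $t$, the measures $\pi^\pm=(1\pm tT)\pi_A$ are couplings. By (1) and (3),

$$\Phi(A\pm tB)\ge\Phi(A)-\mathrm{KL}(\pi^\pm\|\pi_A)\pm\frac t\varepsilon\,\mathbb E_{\pi^\pm}[X^TBY].$$

Also $\mathrm{KL}(\pi^\pm\|\pi_A)=\frac12t^2\mathbb ET^2+O(|t|^3)$. Adding the two inequalities shows that the lower limit is at least

$$\frac2\varepsilon\,\mathbb E[T\,X^TBY]-\mathbb ET^2.\tag{9}$$

Let $X^{(r)}=X1_{\{|X|\le r\}}$, define $Y^{(r)}$ likewise, and let $E_\ell$ be the event $\mathbb E[|X|^2+|Y|^2\mid Z]\le\ell$. Set

$$T_0=\varepsilon^{-1}1_{E_\ell}\big(X^{(r)}-\mathbb E[X^{(r)}\mid Z]\big)^TB\big(Y^{(r)}-\mathbb E[Y^{(r)}\mid Z]\big).$$

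This variable is bounded, and conditional independence gives $\mathbb E[T_0\mid X,Z]=\mathbb E[T_0\mid Y,Z]=0$. Hence $T=\mathbb E[T_0\mid X,Y]$ is admissible. Replacing $T$ by $T_0$ in (9) leaves the first term unchanged and can only lower the total.

As $r\to\infty$, both $\varepsilon\,\mathbb E[T_0X^TBY]$ and $\varepsilon^2\,\mathbb ET_0^2$ converge to $\mathbb E[1_{E_\ell}\mathrm{tr}(B^T\Sigma_XB\Sigma_Y)]$. This follows from conditional independence and dominated convergence, since the conditional second moments are bounded on $E_\ell$. Now let $\ell\to\infty$. ∎

### B.2 PROOF OF THEOREM 4

The function $\Phi$ is finite and convex, hence continuous. Put $m=(40\kappa)^{-2}$. By Lemmas 2 and 3, the lower symmetric second derivative of $\Phi-\frac m2\|\cdot\|_F^2$ is nonnegative along every segment in $\mathcal B$.

A continuous function on an interval with this property is convex. To see this, add an arbitrarily small positive multiple of $t^2$. The difference between the result and any of its chords then has no interior maximum.

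This proves strong convexity. By (4), $M(A)/\varepsilon$ is a subgradient of $\Phi$ at $A$, and the KL bound follows from (4). ∎

### B.3 PROOF OF COROLLARY 1

Write $D=D(A,A')$ and $\rho=\rho(A,A')$. We may assume $D\le0.01/\kappa^2$, since otherwise the claim holds. Then $1-\rho\le0.005/\kappa^2$.

Let $Q$ have density $\sqrt{p_Ap_{A'}}/\rho$ with respect to $\mu\otimes\nu$, and let $\mu',\nu'$ be its marginals. The arithmetic-geometric mean inequality gives $\mu'\le\mu/\rho$ and $\nu'\le\nu/\rho$. These marginals are equivalent to $\mu$ and $\nu$. By Theorem 2, $Q$ is their entropic plan for the matrix $(A+A')/2$.

We first check that $\mu'$ inherits Assumption Two. This is immediate if $\rho=1$. Otherwise, write $\mu=\rho\mu'+(1-\rho)\mu''$. Revealing the mixture label lowers conditional entropy by at most the binary entropy $H(\rho)$. Under $\mu''$, the second moment of $X_u$ is at most $1/(1-\rho)$. Therefore

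$$\tfrac12\log\frac{2\pi e}\kappa\le\rho\,h_{\mu'}(X_u\mid X_\perp)+\frac{1-\rho}2\log\frac{2\pi e}{1-\rho}+H(\rho).$$

Thus Assumption Two holds for $\mu'$ with

$$\log\kappa'=\frac{\log\kappa+3H(\rho)}\rho\le\log\kappa+0.1,$$

where we used $H(0.005)<0.032$. The same applies to $\nu'$.

Multiplying both variables by $\sqrt\rho$ restores Assumption One. It replaces $\varepsilon$ by $\rho\varepsilon$ and $\kappa'$ by $\kappa'/\rho\le1.25\kappa$. So Theorem 4 holds for $(\mu',\nu')$ with modulus $(50\kappa)^{-2}$.

Let $\pi_A'$ be the plan for $A$ with these marginals. The potentials of $\pi_A$ relative to $\mu'\otimes\nu'$ are integrable, because $d\mu'/d\mu$ and $d\nu'/d\nu$ are bounded. By (2) and Theorem 4,

$$\mathrm{KL}(Q\|\pi_A)\ge\mathrm{KL}(Q\|\pi_A')\ge\frac{\|A-A'\|_F^2}{8(50\kappa)^2}.$$

The same lower bound holds for $\mathrm{KL}(Q\|\pi_{A'})$. By the definition of $Q$, these two divergences sum to $D$. ∎

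### B.4 PROOFS BEHIND ALGORITHM 1

*Proof of Theorem 3.* Let $L$ be the likelihood and fix $A'\in\mathcal N$. Since $L(\hat A)\ge L(A')$,

$$nD(A,\hat A)\le2\log\sum_{A''\in\mathcal N}\frac{\sqrt{L(A'')/L(A)}}{\rho(A,A'')^n}+\log\frac{L(A)}{L(A')}.$$

Every summand has mean one. Take expectations and use Jensen's inequality. ∎

*Proof of Theorem 5.* Assumption One gives $\|M(A)\|_{\rm op}\le1$. By (5), the nearest net point satisfies

$$\mathrm{KL}(\pi_A\|\pi_{A'})\le2\|A-A'\|_*/\varepsilon\le2/n.$$

Combine this with Theorem 3 and Corollary 1. For $\mathcal A=\mathcal B$, an operator-norm net of radius $\varepsilon/(nd)$ suffices. There is such a net with at most $(3nd/\varepsilon)^{d^2}$ points. ∎

Markov's inequality now gives the upper bound in Theorem 6.

## C PROOF OF THE LOGARITHMIC LOWER BOUND

Until Appendix C.4, we use (1) with $\varepsilon=1$ and do not impose Assumption One. Let $N$ be a sufficiently large even integer, and set

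$$s=N^{40},\qquad w=N^{22},\qquad K=s/w,\qquad R=N^{59},\qquad\eta=1/R.$$

### C.1 THE MARGINALS AND THE COSTS

For $1\le j\le K$, define row $j$ as $S_j=[-s,s]\times[2wj,2wj+w]$, and let $S=\bigcup_jS_j$. Its weight $\omega_j$ is $1$ for even $j$ and $1/N$ for odd $j$. Fix loads $b_j\in[0,N]$, with $b_j=0$ unless $2N<j\le K$.

Write $U[I]$ for the uniform probability measure on an interval $I$. Define

$$\bar\mu=\sum_{j=1}^K\Big(\omega_j\mathrm{Leb}_{[-s,s]}+N\,U[-s,-s+\eta]+N\,U[s-\eta,s]+b_jU[s-R-\eta,s-R]\Big)\otimes\mathrm{Leb}_{[2wj,2wj+w]}.$$

We call the four horizontal components the *bulk*, the *left buffer*, the *right buffer* and the *tape*. Let $\bar\nu$ be the image of $\bar\mu$ under $z\mapsto z^*=(-z_1,z_2)$. Their common mass $\Lambda$ lies in $[s^2,3s^2]$. Put $\mu=\bar\mu/\Lambda$ and $\nu=\bar\nu/\Lambda$.

For $a\in[1/2,1]$ and $k\in\{1,\dots,2N\}$, let

$$\tau=\frac{2wk}R\le4N^{-36},\qquad\theta=\begin{pmatrix}a&\tau\\-\tau&1\end{pmatrix}.$$

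Up to functions of $x$ alone and $y$ alone, $-x^T\theta y$ equals

$$\ell(x,y)=\tfrac a2(y_1-x_1)^2+\tfrac12(y_2-x_2)^2-\tau(x_1+y_1)(y_2-x_2).$$

Define an idealized law $P_{a,k}$ as follows. Choose $J$ uniformly among the even rows, choose $x$ uniformly in $S_J$, and set

$$y=x+(b_{J+k}+\xi/\sqrt a,\ \xi'),$$

where $\xi,\xi'$ are independent standard Normal variables.

### C.2 IDENTIFYING THE PLAN

**Lemma 4.** *Uniformly in the loads and in $a,k$, we have $\mathrm{TV}(\pi_\theta,P_{a,k})\le C/N$.*

*Proof.* We construct a coupling $\tilde\pi$ close to $P_{a,k}$, and then certify through (2) that it is close to $\pi_\theta$.

**Step 1: The coupling.** In row $j$, put $b=b_{j+k}$ and $\beta_j=b/\omega_j\le N^2$. Match the horizontal coordinates as follows.

| Source $x_1$ | Target $y_1$ | Mass |
|---|---|---|
| left tape | left buffer | $b$ |
| left buffer | left buffer | $N-b$ |
| left buffer | bulk on $[-s,-s+\beta_j]$ | $b$ |
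| bulk point $t\in[-s,s-\beta_j]$ | bulk point $t+\beta_j$ | $\omega_j\,dt$ |
| bulk on $[s-\beta_j,s]$ | right buffer | $b$ |
| right buffer | right buffer | $N-b$ |
| right buffer | right tape | $b$ |

Except in the middle line, the endpoints are independent and uniform on their components. Whenever the target belongs to the bulk, add $\xi/\sqrt a$ to it and reflect the result into $[-s,s]$.

Independently, draw $u$ uniformly from $[0,w]$ and let $v$ be $u+\xi'$ reflected into $[0,w]$. The vertical coordinates are $2wj+u$ and $2wj+v$, with $j$ replaced by $j+k$ for an endpoint on a tape. Multiply all masses by $w/\Lambda$ and sum over $j$.

Reflected Normal steps preserve uniform measure, and every tape entry is used exactly once. The result is therefore a coupling $\tilde\pi\in\Pi(\mu,\nu)$. It has a Lebesgue density $\tilde p\le N^C$.

Call a draw *good* if it uses the middle line and neither step is reflected. The other draws have total probability $m\le C/w+CN/s\le CN^{-22}$. Split $\tilde p=p_1+p_2$ accordingly. For $x,y\in S_j$ with $x_1\le s-\beta_j$,

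$$p_1(x,y)=\frac{\omega_j\sqrt a}{2\pi\Lambda}\exp\Big\{-\tfrac a2(y_1-x_1-\beta_j)^2-\tfrac12(v-u)^2\Big\},\tag{10}$$

and $p_1=0$ elsewhere. Its restriction to even rows is dominated by both $\tilde\pi$ and $P_{a,k}$, and has mass at least $1-m-1/N$. Thus $\mathrm{TV}(\tilde\pi,P_{a,k})\le C/N$.

**Step 2: The potentials.** On $S_j$, define $\varphi(t,2wj+u)=(a\beta_j-2\tau u)t$. Then $|\varphi|\le2N^2s$. On the rows, set

$$f(x)=-\varphi(x)-\tfrac a2\beta_j^2\quad(x\in S_j),\qquad g(y)=\varphi(y).$$

On the tapes, set

$$f(x)=\min_{y\in S}\{\ell(x,y)-\varphi(y)\},\qquad g(y)=\min_{x\in S}\{\ell(x,y)+\varphi(x)\}.$$

Let $G(x,y)=\ell(x,y)-f(x)-g(y)$. We establish four properties.

*(i) Points in the same row.* The identity $(x_1+y_1)(v-u)=2(y_1v-x_1u)-(y_1-x_1)(u+v)$ gives

$$G=\tfrac a2(y_1-x_1-\beta_j)^2+\tfrac12(v-u)^2+\tau(y_1-x_1)(u+v).\tag{11}$$

*(ii) Points in different rows.* Here $\Delta=|y_2-x_2|\ge w$, so

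$$G\ge\Delta^2/2-2\tau s\Delta-4N^2s\ge w^2/4.$$

*(iii) Pairs involving a tape satisfy $G\ge0$.* For one tape endpoint, this follows from the definitions. For two tape endpoints, $\ell(x,y)\ge2a(R-s)^2-1$. For $x$ on the left tape, let $\bar x=(-s,x_2-\tau R)\in S$. Then

$$f(x)\le\ell(x,\bar x)-\varphi(\bar x)\le aR^2/2+2N^2s.$$

The symmetries $\ell(y^*,x^*)=\ell(x,y)$ and $\varphi(z^*)=-\varphi(z)$ give the same bound for $g(y)$. Hence $G\ge0$ in this case too.

*(iv) Every draw from $\tilde\pi$ satisfies $G\le CN^8(1+\xi^2+\xi'^2)$.* Without a tape endpoint, this follows from (11), because $|y_1-x_1|\le N^2+1+\sqrt2|\xi|$ and $|v-u|\le|\xi'|$.

For a left tape endpoint, write $x_1=s-R-p$ with $0\le p\le\eta$. Write an arbitrary $y\in S$ as $\bar x+(t,e)$, where $t\ge0$. Expanding gives

$$
\begin{aligned}
\ell(x,y)-\ell(x,\bar x)&=\big(a(R-2s+p)+\tau^2R\big)t+\tfrac a2t^2+\tfrac12e^2+\tau(p-t)e\\
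&\ge Rt/4+e^2/4-1.
\end{aligned}
$$

If $y$ and $\bar x$ share a row, then $|\varphi(y)-\varphi(\bar x)|\le2N^2t+8N^4|e|$. Otherwise $|e|\ge w$, and this difference is at most $4N^2s\le e^2/4$. Consequently,

$$f(x)\ge\ell(x,\bar x)-\varphi(\bar x)-CN^8.$$

The actual partner of $x$ lies in the row of $\bar x$, with $t\le\eta$ and $|e|\le|\xi'|$. Substituting into the exact expansion proves (iv). The right tape follows by symmetry, with the additional term $a\beta_j^2/2\le N^4$.

**Step 3: The certificate.** Let $\omega(x)=\omega_j$ on $S_j$ and $\omega(x)=1$ on the tape. On the product of the two supports, define

$$q(x,y)=\frac{\omega(x)\sqrt a}{2\pi\Lambda}e^{-G(x,y)}.$$

The last term of (11) has absolute value at most $8N^{-14}(N^2+|y_1-x_1-\beta_j|)$. Pairs in the same row therefore contribute at most $1+CN^{-12}$ to $\int q$. By (ii), different rows contribute at most $Cs^2e^{-w^2/4}$. Each tape has area at most $\eta s$, so by (iii) the remaining pairs contribute at most $C\eta s$. Hence $\log\int q\le CN^{-12}$.

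By (10) and (11), $\int p_1\log(p_1/q)\le CN^{-12}$. Also $\log(p_2/q)\le C\log N+G$. Property (iv) and Cauchy–Schwarz give

$$\int p_2\log(p_2/q)\le Cm\log N+CN^8\sqrt m\le CN^{-3}.$$

After normalization, $q$ has the form required in (2), with bounded potentials. Using (2) and convexity of $t\log t$, with $H$ the binary entropy,

$$
\begin{aligned}
\mathrm{KL}(\tilde\pi\|\pi_\theta)&\le\int\tilde p\log\frac{\tilde p}q+\log\int q\\
&\le\sum_{i=1}^2\int p_i\log\frac{p_i}q+H(m)+\log\int q\le CN^{-3}.
\end{aligned}
$$

Pinsker's inequality and Step 1 complete the proof. ∎

### C.3 TWO INDISTINGUISHABLE HYPOTHESES

We use a second-moment version of soft covering (Wyner, 1975). Suppose $N^{-1/2}\le\delta\le1/32$, and set

$$\sigma^2=16\delta,\qquad n=\Big\lfloor\frac{\log N}{2\sigma^2}\Big\rfloor\le\sqrt N\log N.$$

For $2N<j\le K$, take $b_j=N/2$ when $j$ is odd and $b_j=N/2+\gamma_j$ when $j$ is even. The $\gamma_j$ are independent $\mathcal N(0,\sigma^2)$ variables. The laws $P_{a,k}$ make sense for any real loads. Compare:

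- $H_0$: $a=1/(1+\sigma^2)$ and $k=1$.
- $H_1$: $a=1$, and $k$ is drawn once, uniformly from $\{2,4,\dots,2N\}$.

Under the idealized laws, the points $x$ and the vertical displacements have the same distribution under both hypotheses. With probability at least $1-Cn^2N/K$, the sampled rows $J_1,\dots,J_n$ lie in $(2N,K-2N]$ and are more than $2N$ apart. Condition on such rows.

After subtracting $N/2$, the vector of horizontal displacements has law $\mathcal N(0,(1+\sigma^2)I_n)$ under $H_0$. Under $H_1$, its law is

$$\frac1N\sum_k\mathcal N(\gamma^{(k)},I_n),\qquad\gamma^{(k)}=(\gamma_{J_i+k})_{i=1}^n.$$

The indices $J_i+k$ are distinct, so the vectors $\gamma^{(k)}$ are independent.

Let $L_k(z)$ be the likelihood ratio of component $k$ to $H_0$. For each fixed $z$, these ratios are independent and have mean one over $\gamma$. A Normal integral gives

$$\mathbb E_\gamma\mathbb E_{H_0}L_k^2=(1+\sigma^2)^n\le\sqrt N.$$

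It follows that

$$\mathbb E_\gamma\mathbb E_{H_0}\Big|\frac1N\sum_kL_k-1\Big|\le N^{-1/4}.$$

The expected total variation between the two idealized $n$-sample laws is therefore at most $N^{-1/4}+Cn^2N/K$. All loads lie in $[0,N]$ with probability at least $1-2Ke^{-N^2/8}$. For large $N$, we can thus fix admissible loads for which the total variation is at most $1/10$.

By Lemma 4, the corresponding laws of $n$ pairs from the true plans have total variation at most $1/10+Cn/N<1/3$. The loads are now fixed and may be known to the learner.

### C.4 RESCALING AND COMPLETING THEOREM 6

Given $\varepsilon$, let $N$ be the largest even nonnegative integer with $32N^{80}\le1/\varepsilon$. If $N$ is below the absolute threshold needed above, or if $\delta<N^{-1/2}$, then $\log(1/\varepsilon)\le C/\delta$. In that case Appendix A already proves the full lower bound.

Otherwise, divide both variables by $L=(2\varepsilon)^{-1/2}\in[4s,8s]$. The plan for $\theta$ becomes the plan for $A=\theta/2\in\mathcal B$ at temperature $\varepsilon$.

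Before rescaling, the tape has probability at most $N/s$. Hence

$$\mathbb E|X|^2\le s^2+(N/s)R^2+9s^2\le11s^2,$$

and Assumption One holds after rescaling.

The density of $\bar\mu$ is at most one outside a set of $\mu$-probability $CN/s$, and is at most $N^C$ everywhere. So $h(\mu)\ge2\log s-1$ before rescaling, and $h(\mu)\ge-2\log8-1$ afterwards. By Section 2.3, Assumption Two holds with an absolute constant $\kappa_0$. The same is true of $\nu$.

For $d>2$, append independent standard Normal coordinates to both marginals and pad $A$ with zeros. The added coordinates carry no information, and $(2\pi e)^de^{-2h(\mu)}$ is unchanged.

The values of $A_{11}$ under the two hypotheses differ by

$$\frac{\sigma^2}{2(1+\sigma^2)}>2\delta.$$

An estimator with error at most $\delta$ and success probability $2/3$ would therefore force total variation at least $1/3$ between the hypotheses. This contradicts Appendix C.3, so

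$$n^*\ge\frac{\log N}{32\delta}\ge\frac{c\log(1/\varepsilon)}\delta.$$

Together with Appendices A and B.4, this proves Theorem 6. ∎
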